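\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dH}{d_{\mathrm{H}}}

\title{A Short Proof of Linear Convergence for Computing Augustin Information\\and a R\'enyi Information Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider Augustin's fixed-point iteration for the Augustin information and Kamatsuka et al.'s algorithm for a R\'enyi measure of dependence.
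Tsai, Wang, Cheng, and Li (arXiv:2409.02640) proved that both converge linearly in Hilbert's projective metric for suitable orders $\alpha$.
Their analysis combines several composition rules for the metric, a lemma on random probability vectors, and Birkhoff's contraction theorem.
We derive the same guarantees, with the same constants and for the same orders, from one termwise comparison of two double sums.
The proof is self-contained.
In particular, it does not invoke Birkhoff's theorem: the sharper rate for distributions of full support follows from the same comparison and one scalar derivative.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Let $\Delta(S)$ be the probability simplex on a finite set $S$, and let $[d]\coloneqq\{1,\ldots,d\}$.
For $\alpha\in[0,1)\cup(1,\infty)$, the R\'enyi divergence between $p,q\in\Delta(S)$ is
\[
  D_\alpha(p\parallel q)\coloneqq\frac{1}{\alpha-1}\log\ip{p^\alpha}{q^{1-\alpha}} .
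\]
Its value is $\infty$ if the inner product vanishes, or if $\alpha>1$ and $q$ vanishes somewhere on the support of $p$.
Given a distribution $P$ on $\Delta([d])$, the Augustin information \cite{Augustin1978} is the value of the problem
\begin{equation}\label{eq:augustin}
  \min_{x\in\Delta([d])} f_{\mathrm{Aug}}(x),
  \qquad f_{\mathrm{Aug}}(x)\coloneqq\E_{p\sim P}\left[D_\alpha(p\parallel x)\right].
\end{equation}
Given $p\in\Delta([m]\times[n])$, the R\'enyi information measure of \cite{Lapidoth2019,Tomamichel2018} is the value of the problem
\begin{equation}\label{eq:renyi}
  \min_{x\in\Delta([m]),\;y\in\Delta([n])} f_{\mathrm{Ren}}(x,y),
  \qquad f_{\mathrm{Ren}}(x,y)\coloneqq D_\alpha(p\parallel x\otimes y).
\end{equation}

Augustin \cite{Augustin1978} approached \eqref{eq:augustin} by iterating an operator $T_\alpha$.
Kamatsuka et al.\ \cite{Kamatsuka2024} approached \eqref{eq:renyi} by alternating two operators $U_\alpha$ and $V_\alpha$.
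Tsai et al.\ \cite[Theorems~7 and~13]{Tsai2024} bounded the Lipschitz constants of these operators in Hilbert's projective metric.
Their bound for $T_\alpha$ is $2\abs{1-\alpha}$.
Their bound for $U_\alpha$ and $V_\alpha$ is $\abs{1-1/\alpha}$, and it gains a factor $\lambda(p^\alpha)<1$ when $p$ has full support.
The linear rates follow from these three bounds.

Their proofs split each operator into powers, linear maps, normalizations, and averages, and follow the metric through each piece.
We work instead with the scalar functions
\begin{equation}\label{eq:ratio}
  R_{a,b}(x)\coloneqq\frac{\ip{a}{x^{1-\alpha}}}{\ip{b}{x^{1-\alpha}}},
  \qquad a,b\in\R_+^d,
\end{equation}
which we call \emph{ratios}.
Lemma~\ref{lem:ratio} bounds how much a ratio can vary, uniformly in $a$ and $b$.
Each of the three bounds then comes from one observation.

\begin{itemize}
\item Every entry of $T_\alpha$ is an average of ratios.
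This gives $2\abs{1-\alpha}$.

\item The quotient of two entries of $U_\alpha$ is a ratio raised to the power $1/\alpha$.
This gives $\abs{1-1/\alpha}$.

\item If $\ell b<a<hb$ entry-wise, then $(R_{a,b}-\ell)/(h-R_{a,b})$ is again a ratio.
This gives the factor $\lambda(p^\alpha)$.
\end{itemize}

The theorems and corollaries below are those of Tsai et al.; our contribution is the proof.

\paragraph{Notations}
The symbols $\R_+$ and $\R_{++}$ stand for $[0,\infty)$ and $(0,\infty)$.
A vector $v$ has entries $v(i)$, the standard basis vectors are $e_i$, and $\odot$ is the entry-wise product.
Powers of vectors and matrices are taken entry-wise and on the support, so that $0^r=0$ for every real $r$.
A function given by a quotient is considered at all points where its denominator is nonzero ($P$-almost surely, in the case of $T_\alpha$).
Whether this holds at a point depends only on the support of that point, and it holds for our operators throughout the relative interior of the simplex.

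\section{Related Work}\label{sec:related}

For Augustin's iteration, asymptotic convergence for $\alpha\in(0,1)$ was shown in \cite{Karakos2008,Nakiboglu2019}.
Chu et al.\ \cite{Chu2025} observe that a result of Cheung et al.\ \cite{Cheung2018} on Fisher markets yields linear convergence in that range.
The only earlier proof of the Lipschitz bound for $T_\alpha$ that we know is the one in \cite{Tsai2024}.
It passes through three intermediate lemmas (Lemmas~10, 11, and~16 there) and rules for the metric taken from \cite{Lemmens2012}.
The closest argument to our Section~\ref{sec:proof_augustin} is \cite[Lemma~5.2]{Chu2025}, which averages order inequalities to analyze a different iteration in the Thompson metric.

For Kamatsuka et al.'s algorithm, Tsai et al.\ obtain the factor $\lambda(p^\alpha)$ by citing Birkhoff's contraction theorem \cite{Birkhoff1957}, and Burri \cite{Burri2025} extends their method to quantum states.
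Birkhoff's theorem has many elementary proofs.
Some reduce it to two dimensions and solve an extremal problem there \cite{Eveson1995,Kritchevski2025}.
Another bounds a total variation distance between rows \cite{Peyre2025}.
Others subtract from each of the two points being compared an extremal multiple of the other \cite{Liverani1995,Cohen2023}.
The last route gives a constant in terms of the diameter of the image cone, which must then be expressed through the matrix entries.

Our ingredients are classical.
Lemma~\ref{lem:ratio} is the easy half of the dual description of Hilbert's metric \cite[Proposition~2.3]{Cohen2023}, applied to powers.
The scalar estimate \eqref{eq:derivative} goes back to Birkhoff \cite{Birkhoff1957}.
The subtraction in Section~\ref{sec:proof_renyi} is the transpose of the one in \cite{Liverani1995,Cohen2023}: we apply it to two rows rather than to two points.
The same decomposition of two rows underlies the reduction to randomized response in differential privacy \cite{Kairouz2017}.
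Working with rows lets us reuse Lemma~\ref{lem:ratio} and read the constant directly from the entries of $p$.

\section{Preliminaries}\label{sec:preliminaries}

We need the definition of the metric and one inequality.

\begin{definition}\label{def:metric}
If $x,y\in\R_+^d\setminus\{0\}$ have the same support $S$, Hilbert's projective metric between them is
\[
  \dH(x,y)\coloneqq\max_{i,j\in S}\log\frac{x(i)\,y(j)}{y(i)\,x(j)} .
\]
If their supports differ, then $\dH(x,y)\coloneqq\infty$.
\end{definition}

Upper bounds in terms of an infinite distance are vacuous, so every proof below assumes that the distance on the right-hand side is finite.

\begin{lemma}\label{lem:ratio}
Suppose that $\rho\coloneqq\abs{1-\alpha}\dH(x,y)$ is finite.
Then every ratio defined at $x$ and $y$ satisfies
\[
  e^{-\rho}R_{a,b}(y)\leq R_{a,b}(x)\leq e^{\rho}R_{a,b}(y).
\]
\end{lemma}

\begin{proof}
Put $u=x^{1-\alpha}$ and $v=y^{1-\alpha}$.
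Each logarithm in Definition~\ref{def:metric} has absolute value at most $\dH(x,y)$, so
\[
  u(i)\,v(j)\leq e^{\rho}\,v(i)\,u(j),\quad\forall i,j\in[d],
\]
both sides being zero if $i$ or $j$ is outside the support.
Multiplying by $a(i)b(j)$ and summing gives $\ip{a}{u}\ip{b}{v}\leq e^{\rho}\ip{a}{v}\ip{b}{u}$, which is the upper bound.
Exchanging $x$ and $y$ gives the lower bound.
\end{proof}

\section{Linear Rate of Augustin's Fixed-Point Iteration}\label{sec:augustin}

This section treats problem \eqref{eq:augustin}.
The distribution $P$ is arbitrary and need not have finite support.

\subsection{Augustin's Fixed-Point Iteration}

Starting from $x_1\in\Delta([d])$, the iteration sets $x_{t+1}=T_\alpha(x_t)$, where
\[
  T_\alpha(x)\coloneqq\E_{p\sim P}\left[T_{\alpha,p}(x)\right],
  \qquad
  T_{\alpha,p}(x)\coloneqq\frac{p^\alpha\odot x^{1-\alpha}}{\ip{p^\alpha}{x^{1-\alpha}}} .
\]
The next lemma is known \cite[Lemma~13]{Nakiboglu2019} and serves only to identify the limit.
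Appendix~\ref{sec:omitted} proves it for completeness.

\begin{lemma}\label{lem:augustin_fixed}
If $\alpha\in(0,1)\cup(1,\infty)$ and $x^\star$ solves \eqref{eq:augustin}, then $T_\alpha(x^\star)=x^\star$.
\end{lemma}

\subsection{Linear Rate Guarantee}

\begin{theorem}[{\cite[Theorem~7]{Tsai2024}}]\label{thm:augustin}
Let $\alpha\in[0,1)\cup(1,\infty)$ and $\gamma\coloneqq2\abs{1-\alpha}$.
All $x,y\in\Delta([d])$ in the domain of $T_\alpha$ satisfy
\[
  \dH(T_\alpha(x),T_\alpha(y))\leq\gamma\,\dH(x,y).
\]
\end{theorem}

Taking $y=x^\star$ and using Lemma~\ref{lem:augustin_fixed}, we obtain the rate by induction on $t$.

\begin{corollary}\label{cor:augustin}
Let $\alpha\in(1/2,1)\cup(1,3/2)$, so that $\gamma<1$, and let $x^\star$ solve \eqref{eq:augustin}.
Then
\[
  \dH(x_{t+1},x^\star)\leq\gamma^t\,\dH(x_1,x^\star),\quad\forall t\in\N.
\]
\end{corollary}

\subsection{Proof of Theorem~\ref{thm:augustin}}\label{sec:proof_augustin}

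Let $\rho=\abs{1-\alpha}\dH(x,y)$.
The $i$-th entry of $T_{\alpha,p}$ is the ratio $R_{a,b}$ with $a=p(i)^\alpha e_i$ and $b=p^\alpha$.
Applying Lemma~\ref{lem:ratio} and averaging over $p$, we get
\[
  e^{-\rho}\,T_\alpha(y)(i)\leq T_\alpha(x)(i)\leq e^{\rho}\,T_\alpha(y)(i),\quad\forall i\in[d].
\]
Hence $\dH(T_\alpha(x),T_\alpha(y))\leq2\rho$ by Definition~\ref{def:metric}. \qed

\section{Linear Rate of Kamatsuka et al.'s Algorithm}\label{sec:renyi}

This section treats problem \eqref{eq:renyi}, with $p$ regarded as an $m\times n$ matrix.

\subsection{Kamatsuka et al.'s Algorithm}

Starting from $x_1\in\Delta([m])$, the algorithm sets $y_t=V_\alpha(x_t)$ and $x_{t+1}=U_\alpha(y_t)$.
Here
\[
  U_\alpha(y)\coloneqq\frac{(p^\alpha y^{1-\alpha})^{1/\alpha}}{\norm{(p^\alpha y^{1-\alpha})^{1/\alpha}}_1},
\]
and $V_\alpha$ is given by the same formula with $p^\top$ in place of $p$.
The limit is again identified by a known lemma \cite[Lemma~16]{Lapidoth2019}, which Appendix~\ref{sec:omitted} also proves.

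\begin{lemma}\label{lem:renyi_fixed}
If $\alpha\in(0,1)\cup(1,\infty)$ and $(x^\star,y^\star)$ solves \eqref{eq:renyi}, then $U_\alpha(y^\star)=x^\star$ and $V_\alpha(x^\star)=y^\star$.
\end{lemma}

\subsection{Linear Rate Guarantee}

For $A\in\R_{++}^{m\times n}$, let
\[
  \delta(A)\coloneqq\max_{i,j\in[m],\;k,k'\in[n]}\log\frac{A(i,k)\,A(j,k')}{A(j,k)\,A(i,k')},
  \qquad
  \lambda(A)\coloneqq\tanh\frac{\delta(A)}{4}<1 .
\]

\begin{theorem}[{\cite[Theorem~13]{Tsai2024}}]\label{thm:renyi}
Let $\alpha\in[1/2,1)\cup(1,\infty)$ and $\gamma'\coloneqq\abs{1-1/\alpha}$.
All $y,y'\in\Delta([n])$ in the domain of $U_\alpha$ and all $x,x'\in\Delta([m])$ in the domain of $V_\alpha$ satisfy
\begin{align*}
  \dH(U_\alpha(y),U_\alpha(y'))&\leq\gamma'\,\dH(y,y'),\\
  \dH(V_\alpha(x),V_\alpha(x'))&\leq\gamma'\,\dH(x,x').
\end{align*}
When $p\in\R_{++}^{m\times n}$, both bounds hold with $\gamma'$ replaced by the smaller constant $\gamma''\coloneqq\gamma'\lambda(p^\alpha)$.\footnote{If $\gamma''=0$, then $p$ has rank one and both operators are constant, so the value assigned to $0\cdot\infty$ does not matter.}
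\end{theorem}

Write $\kappa$ for either constant.
By Lemma~\ref{lem:renyi_fixed}, the theorem gives $\dH(y_t,y^\star)\leq\kappa\,\dH(x_t,x^\star)$ and $\dH(x_{t+1},x^\star)\leq\kappa\,\dH(y_t,y^\star)$.
Chaining these inequalities yields the rate.

\begin{corollary}\label{cor:renyi}
Let $(x^\star,y^\star)$ solve \eqref{eq:renyi}.
For all $t\in\N$, the bounds
\[
  \dH(x_{t+1},x^\star)\leq\kappa^{2t}\,\dH(x_1,x^\star),
  \qquad
  \dH(y_{t+1},y^\star)\leq\kappa^{2t+1}\,\dH(x_1,x^\star)
\]
hold in each of the following cases:
\begin{enumerate}
\item[(i)] $\alpha\in(1/2,1)\cup(1,\infty)$, with $\kappa=\gamma'<1$;
\item[(ii)] $\alpha\in[1/2,1)\cup(1,\infty)$ and $p\in\R_{++}^{m\times n}$, with $\kappa=\gamma''<1$.
\end{enumerate}
\end{corollary}

\begin{remark}
In case (ii), all entries of $x^\star=U_\alpha(y^\star)$ are positive.
Thus $\dH(x_1,x^\star)$ is finite for every $x_1$ of full support.
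\end{remark}

\subsection{Proof of Theorem~\ref{thm:renyi}}\label{sec:proof_renyi}

Since $\delta(A^\top)=\delta(A)$, it is enough to treat $U_\alpha$.
Let $\rho=\abs{1-\alpha}\dH(y,y')$.
As $y$ and $y'$ have the same support, so do $U_\alpha(y)$ and $U_\alpha(y')$.
Choose $i$ and $j$ attaining the maximum in Definition~\ref{def:metric} for the latter pair, and let $a$ and $b$ be the $i$-th and $j$-th rows of $p^\alpha$.
Then
\begin{equation}\label{eq:reduction}
  \dH(U_\alpha(y),U_\alpha(y'))=\frac{1}{\alpha}\log\frac{R_{a,b}(y)}{R_{a,b}(y')} .
\end{equation}
By Lemma~\ref{lem:ratio}, this is at most $\rho/\alpha=\gamma'\,\dH(y,y')$.

Now let $p\in\R_{++}^{m\times n}$, and take any $\ell,h>0$ with $\ell b<a<hb$ entry-wise.
The vectors $a-\ell b$ and $hb-a$ are positive, so Lemma~\ref{lem:ratio} applies to the positive ratio
\[
  Z\coloneqq R_{a-\ell b,\,hb-a}=\frac{R_{a,b}-\ell}{h-R_{a,b}}
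\]
and gives $\abs{\log Z(y)-\log Z(y')}\leq\rho$.
Solving for $R_{a,b}$, we have $\log R_{a,b}=g(\log Z)$, where $g(s)\coloneqq\log\frac{he^s+\ell}{e^s+1}$.
By the AM--GM inequality,
\begin{equation}\label{eq:derivative}
  0<g'(s)=\frac{h-\ell}{h+\ell+he^{s}+\ell e^{-s}}
  \leq\frac{h-\ell}{(\sqrt h+\sqrt\ell)^2}
  =\tanh\frac{\log(h/\ell)}{4}.
\end{equation}
The mean value theorem therefore bounds \eqref{eq:reduction} by $(\rho/\alpha)\tanh(\log(h/\ell)/4)$.
Let $\ell\uparrow\min_k a(k)/b(k)$ and $h\downarrow\max_k a(k)/b(k)$.
The limit of $\log(h/\ell)$ is at most $\delta(p^\alpha)$ by definition, so \eqref{eq:reduction} is at most $\gamma''\,\dH(y,y')$. \qed

\section{Discussions}

All three Lipschitz bounds of Tsai et al.\ follow from Lemma~\ref{lem:ratio} by a choice of the vectors $a$ and $b$.
For $T_\alpha$, the lemma gives entry-wise inequalities, which can be averaged as they stand, so no result on the metric between expectations is needed.
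For $U_\alpha$, the lemma and \eqref{eq:derivative} take the place of Birkhoff's theorem.
In fact, they prove it: every positive matrix $A$ is a multiple of some $p^{1/2}$, and Theorem~\ref{thm:renyi} with $\alpha=1/2$ then reads $\dH(Au,Av)\leq\lambda(A)\,\dH(u,v)$.

The short argument for Theorem~\ref{thm:augustin} loses nothing in the worst case.
Let $P$ be uniform on the two points $(\frac12,\frac12,0,0)$ and $(0,0,\frac12,\frac12)$.
For $c>1$ and $\varepsilon>0$, choose $x$ and $y$ with $x^{1-\alpha}\propto(c\varepsilon,1,\varepsilon,c)$ and $y^{1-\alpha}\propto(\varepsilon,1,\varepsilon,1)$.
Then $\abs{1-\alpha}\dH(x,y)=\log c$, while as $\varepsilon\downarrow0$,
\[
  \frac{T_\alpha(x)(1)}{T_\alpha(y)(1)}=\frac{c(1+\varepsilon)}{1+c\varepsilon}\to c,
  \qquad
  \frac{T_\alpha(x)(3)}{T_\alpha(y)(3)}=\frac{1+\varepsilon}{c+\varepsilon}\to\frac1c .
\]
So no constant smaller than $2\abs{1-\alpha}$ is valid for every $P$.
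Convergence for $\abs{1-\alpha}\geq1/2$ and general $P$ thus requires an argument other than one-step contraction in this metric.

\appendix

\section{Omitted Proofs}\label{sec:omitted}

Tsai et al.\ quote the two fixed-point lemmas from the literature.
Only the corollaries use them.
In both proofs the minimum is finite, because the objective is non-negative and is finite at uniform distributions.

\subsection{Proof of Lemma~\ref{lem:augustin_fixed}}

Since $D_\alpha(p\parallel x^\star)$ is finite almost surely, $T_\alpha(x^\star)$ is defined.
Fix $i\in[d]$.
For $s>-1$, let $\xi_s$ be obtained from $x^\star$ by multiplying its $i$-th entry by $1+s$ and normalizing.
Then
\begin{multline*}
  f_{\mathrm{Aug}}(\xi_s)-f_{\mathrm{Aug}}(x^\star)
  =\log\bigl(1+s\,x^\star(i)\bigr)\\
  +\frac{1}{\alpha-1}\,\E_{p\sim P}\log\Bigl(1+\bigl((1+s)^{1-\alpha}-1\bigr)\,T_{\alpha,p}(x^\star)(i)\Bigr).
\end{multline*}
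As $0\leq T_{\alpha,p}(x^\star)(i)\leq1$, the Taylor expansion at $s=0$ is uniform in $p$, and the right-hand side equals $s\,(x^\star(i)-T_\alpha(x^\star)(i))+O(s^2)$.
It is non-negative for both signs of $s$, so the coefficient of $s$ is zero. \qed

\subsection{Proof of Lemma~\ref{lem:renyi_fixed}}

Since $f_{\mathrm{Ren}}(x^\star,y^\star)$ is finite, the vector $w\coloneqq(p^\alpha(y^\star)^{1-\alpha})^{1/\alpha}$ is nonzero.
Summing first over the columns of $p$ gives Sibson's identity \cite{Sibson1969},
\[
  f_{\mathrm{Ren}}(x,y^\star)
  =D_\alpha(U_\alpha(y^\star)\parallel x)+\frac{\alpha}{\alpha-1}\log\norm{w}_1,
  \quad\forall x\in\Delta([m]).
\]
For $\alpha>1$, the vector $y^\star$ is positive at every nonzero column of $p$, so each side is infinite exactly when $x$ vanishes at a nonzero row.
By Jensen's inequality, $D_\alpha(q\parallel x)\geq0$, with equality exactly when $x=q$.
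Hence $x^\star=U_\alpha(y^\star)$.
Transposing $p$ gives $y^\star=V_\alpha(x^\star)$. \qed

\end{document}
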